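# A Short Convergence Proof for the Subgradient Extragradient Method in Euclidean Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Censor, Gibali and Reich proved that their subgradient extragradient method converges for every solvable variational inequality in Euclidean space whose mapping is $L$-Lipschitz and pseudo-monotone with respect to the solution set, provided that the step-size lies in $(0,1/L)$. We give a short proof under the same assumptions. Because the second projection is onto a half-space, a translated test point is available, and the main estimate reduces to two one-line inequalities and the law of cosines. We also show, by an example in the plane, that the convergence statement for the perturbed extragradient method in the same paper needs an additional assumption.

**Keywords:** Extragradient method, Fejér monotonicity, half-space, pseudo-monotone mapping, variational inequality.

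## 1 Introduction

Let $S\subseteq R^n$ be nonempty, closed and convex, and let $f:R^n\to R^n$. The Variational Inequality Problem (VIP) asks for a point $x^*$ with

$$x^*\in S\quad\text{and}\quad\langle f(x^*),x-x^*\rangle\ge 0\ \text{ for all }x\in S. \tag{1.1}$$

We write $\mathrm{SOL}(S,f)$ for the set of such points, and $P_C$ for the Euclidean projection onto a nonempty closed convex set $C$. Korpelevich's extragradient method [6] for (1.1) is the iteration

$$y^k=P_S(x^k-\tau f(x^k)),\qquad x^{k+1}=P_S(x^k-\tau f(y^k)). \tag{1.2}$$

Censor, Gibali and Reich [3] discovered that the set $S$ in the second projection may be replaced by an explicit half-space. Their main result, [3, Theorem 3.3], is the convergence of the resulting **subgradient extragradient** algorithm.

We reprove this theorem using only the two standard properties of projections recalled in Section 2. The proof rests on the fact that, under the assumptions of the theorem, every solution $x^*$ satisfies

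$$\langle x^k-x^{k+1},\,x^*-y^k\rangle\le 0. \tag{1.3}$$

Geometrically, (1.3) says that *the step from $x^k$ to $x^{k+1}$ reduces the squared distance to $x^*$ by at least as much as it reduces the squared distance to $y^k$*. The distance to $y^k$ is easy to control: the step multiplies it by at most $\tau L$, because projections are nonexpansive.

Section 2 states the algorithm and the assumptions, and Section 3 contains the proof. Section 4, which is independent of that proof, explains why the other convergence theorem of [3] cannot be proved as stated.

### 1.1 Relation with previous work

The proof in [3], like its Hilbert space counterpart in [4], adapts the classical analysis of (1.2). That analysis is also the one used for later variants; see, e.g., [2, Lemma 2.17], [5] and [12, Lemma 3.1]. Its most economical form known to us (compare [8]) runs as follows. Write $x,y,x^+$ for $x^k,y^k,x^{k+1}$. Testing the second projection at $x^*$ and expanding a square gives

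$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\|x-x^+\|^2+2\tau\langle f(y),x^*-x^+\rangle .$$

Next one splits the inner product at $y$, applies pseudo-monotonicity, expands $\|x-x^+\|^2$ about $y$, adds and subtracts $f(x)$, and tests the first projection at $x^+$. The result is

$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\|x-y\|^2-\|x^+-y\|^2+2\tau\langle f(x)-f(y),x^+-y\rangle .$$

Finally, the last term is bounded by the Cauchy–Schwarz and Lipschitz inequalities and absorbed into the two negative squares by Young's inequality.

The proof below has a single expansion, and its only cross term is discarded by (1.3), so nothing has to be split or absorbed. The saving comes from a property of half-spaces that the classical computation does not use. Indeed, that computation applies equally to (1.2), whereas (1.3) is false for (1.2); see Remark 3.5.

The closest earlier argument is the analysis of the hybrid proximal extragradient (HPE) method of Solodov and Svaiter [9] for maximal monotone operators; see also [10, Lemma 2.9]. We take from it the plan of combining a relative error bound and a sign condition through identity (3.4) below. Tseng's method [11] was placed in that framework in [9], and Korpelevich's method was placed there by Monteiro and Svaiter [7] by means of $\varepsilon$-enlargements. Normal vectors of $S$ are used to obtain sign conditions under Condition 2.3 in [2, Lemma 2.13]. Bounds of the type (3.2) are familiar for extragradient methods (see, e.g., [8]), and the final passage to the limit is the usual Fejér argument, as in [3] and [1, Chapter 5].

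Our contribution is the observation that the half-space step satisfies (1.3) with no error term, and the short proof that results. We have not seen this observation in the literature.

## 2 The subgradient extragradient algorithm

The following is [3, Algorithm 2.1].

**Algorithm 2.1** ***The subgradient extragradient algorithm***

**Step 0:** Choose any $x^0\in R^n$ and $\tau>0$, and put $k=0$.

**Step 1:** From $x^k$, form

$$y^k=P_S(x^k-\tau f(x^k)), \tag{2.1}$$

$$T_k=\{w\in R^n\mid\langle x^k-\tau f(x^k)-y^k,\,w-y^k\rangle\le0\}, \tag{2.2}$$

$$x^{k+1}=P_{T_k}(x^k-\tau f(y^k)). \tag{2.3}$$

**Step 2:** Stop if $x^k=y^k$. If not, increase $k$ by one and repeat Step 1.

The set $T_k$ is either a half-space or all of $R^n$. The proof does not need to distinguish these cases. Our assumptions are Conditions 2.3–2.5 of [3].

**Condition 2.2** *$\mathrm{SOL}(S,f)\ne\emptyset$.*

**Condition 2.3** *(Pseudo-monotonicity with respect to the solution set.) $\langle f(x),x-x^*\rangle\ge0$ whenever $x\in S$ and $x^*\in\mathrm{SOL}(S,f)$.*

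**Condition 2.4** *There is an $L>0$ such that $\|f(x)-f(y)\|\le L\|x-y\|$ for all $x,y\in R^n$.*

We use two textbook facts about a nonempty closed convex set $C\subseteq R^n$ (see, e.g., [1, Chapters 3 and 4]). For all $p,z,z'\in R^n$,

$$p=P_C(z)\iff p\in C\ \text{ and }\ \langle z-p,w-p\rangle\le0\ \text{ for all }w\in C, \tag{2.4}$$

$$\|P_C(z)-P_C(z')\|\le\|z-z'\|. \tag{2.5}$$

## 3 Convergence of the subgradient extragradient algorithm

We begin with the standard fact behind the stopping rule.

**Lemma 3.1** *If $\tau>0$ and $x=P_S(x-\tau f(x))$, then $x\in\mathrm{SOL}(S,f)$.*

**Proof.** By (2.4), $x\in S$ and $\langle-\tau f(x),w-x\rangle\le0$ for all $w\in S$. ∎

The next estimate is that of [3, Lemma 3.2], with the same constant. The simplification lies in its proof.

**Lemma 3.2** *Let Conditions 2.2–2.4 hold and let $x^*\in\mathrm{SOL}(S,f)$. Then every iteration of Algorithm 2.1 satisfies*

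$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-(1-\tau^2L^2)\|x^k-y^k\|^2. \tag{3.1}$$

**Proof.** Write $x,y,x^+,T$ for $x^k,y^k,x^{k+1},T_k$. By (2.2) and (2.4), we have $S\subseteq T$ and $y=P_T(x-\tau f(x))$. Since $x^+=P_T(x-\tau f(y))$, inequality (2.5) gives

$$\|x^+-y\|\le\tau\|f(x)-f(y)\|\le\tau L\|x-y\|. \tag{3.2}$$

Both $x^+$ and $x^*$ satisfy the inequality in (2.2). Adding these two inequalities shows that $w=x^++x^*-y$ lies in $T$. Applying (2.4) to $x^+=P_T(x-\tau f(y))$ with this $w$, and then Condition 2.3 to $y\in S$, we get

$$\langle x-x^+,x^*-y\rangle\le\tau\langle f(y),x^*-y\rangle\le0. \tag{3.3}$$

Now insert (3.2) and (3.3) into the identity

$$\|x^+-x^*\|^2-\|x-x^*\|^2=\|x^+-y\|^2-\|x-y\|^2+2\langle x-x^+,x^*-y\rangle, \tag{3.4}$$

which is obtained by expanding its left-hand side about $y$. ∎

**Theorem 3.3** ([3, Theorem 3.3]) *Let Conditions 2.2–2.4 hold and let $0<\tau<1/L$. Then, for every $x^0\in R^n$, Algorithm 2.1 either stops at a solution of (1.1) or generates a sequence $\{x^k\}_{k=0}^\infty$ that converges to one.*

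**Proof.** If the algorithm stops, Lemma 3.1 applies. Otherwise, fix a solution $x^*$. By (3.1), the numbers $\|x^k-x^*\|^2$ are nonincreasing, hence convergent. Thus $\{x^k\}$ is bounded and, by (3.1) again, $x^k-y^k\to0$.

Choose a subsequence $x^{k_j}\to\bar x$. Then $y^{k_j}\to\bar x$ as well. Since $f$ and $P_S$ are continuous, (2.1) yields $\bar x=P_S(\bar x-\tau f(\bar x))$, so $\bar x$ is a solution by Lemma 3.1. We may therefore take $x^*=\bar x$ in (3.1). The sequence $\|x^k-\bar x\|$ is then nonincreasing and has a subsequence tending to zero, so $x^k\to\bar x$. ∎

The proof is now complete. The next two remarks only support the comparisons made in Subsection 1.1.

**Remark 3.4** The first inequality in (3.3) holds with any point of $S$ in place of $x^*$. In terms of the normal cone $N_S(y)=\{v\mid\langle v,u-y\rangle\le0\text{ for all }u\in S\}$, this says that

$$\tau^{-1}(x^k-x^{k+1})\in f(y^k)+N_S(y^k).$$

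Together with (3.2), this shows that for monotone $f$ and $\tau L<1$, Algorithm 2.1 is an instance of the HPE method [9] for $f+N_S$, with relative error $\tau L$ and without enlargement.

**Remark 3.5** Inequality (1.3) can fail for Korpelevich's method. Take $S=\{(s,t)\in R^2\mid t\ge0\}$, the monotone $1$-Lipschitz mapping $f(s,t)=(t,-s)$, the solution $x^*=0$, and $\tau=1/2$. From $x=(-28,16)$, iteration (1.2) produces $y=(-36,2)$ and $x^+=(-29,0)$. Hence $\langle x-x^+,x^*-y\rangle=4>0$.

## 4 The perturbed extragradient algorithm

The second method of [3] uses nonempty closed convex sets $S_0\subseteq S_1\subseteq\dots\subseteq S$ that *epi-converge* to $S$. This means that every point of $S$ is the limit of a sequence of points $u^k\in S_k$, and that every limit of points $u^{k_j}\in S_{k_j}$ lies in $S$. Starting from $x^1\in S_0$, the method iterates

$$y^k=P_{S_k}(x^k-\tau f(x^k)),\qquad x^{k+1}=P_{S_k}(x^k-\tau f(y^k)). \tag{4.1}$$

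Theorem 5.2 of [3] asserts that $\{x^k\}$ converges to a solution if Conditions 2.2 and 2.3 hold, $f$ is $L$-Lipschitz on $S$, and $0<\tau<1/L$. However, the proof of [3, Lemma 5.1] tests the projection onto $S_k$ at a solution $x^*$, which need not belong to $S_k$. The following example shows that the gap cannot be closed under those assumptions.

**Proposition 4.1** *In $R^2$, let*

$$f\equiv(0,1),\qquad S=\{(s,t)\mid t\ge0\},\qquad S_k=\Big\{(s,t)\ \Big|\ t\ge\frac{e^{-s}}{k+1}\Big\}.$$

*Then Conditions 2.2–2.4 hold, the last with any $L>0$. The sets $S_k$ form an increasing sequence of nonempty closed convex subsets of $S$ that epi-converges to $S$. Nevertheless, for every $\tau>0$ and every starting point, the sequence $\{x^k\}$ generated by (4.1) does not converge.*

**Proof.** The solution set is $R\times\{0\}$, and Conditions 2.2–2.4 are immediate. We have $S_k=\{g_k\le0\}$ for the smooth convex function $g_k(s,t)=e^{-s}/(k+1)-t$, and clearly $\emptyset\neq S_k\subseteq S_{k+1}\subseteq S$. Each $(s,t)\in S$ is the limit of the points $(s,\,t+e^{-s}/(k+1))\in S_k$. Since $S$ is closed, epi-convergence follows.

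Write $x^k=(s_k,t_k)$. By (2.4), the vector $x^k-\tau(0,1)-x^{k+1}$ is normal to $S_k$ at $x^{k+1}$. As $\nabla g_k$ never vanishes, this vector equals $\mu_k\nabla g_k(x^{k+1})$ for some $\mu_k\ge0$. In coordinates,

$$s_{k+1}-s_k=\frac{\mu_k e^{-s_{k+1}}}{k+1},\qquad \mu_k=\tau+t_{k+1}-t_k. \tag{4.2}$$

Suppose that $x^k\to(\bar s,\bar t)$. Then $\mu_k\to\tau$, and so $(k+1)(s_{k+1}-s_k)\to\tau e^{-\bar s}>0$. Comparison with the harmonic series gives $s_k\to+\infty$, a contradiction. ∎

This difficulty does not arise in Theorem 3.3, because each $T_k$ contains $S$, and hence every solution.
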